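# The Optimal Forgetting Curve of Stochastic Spiking Networks with Bounded Rates and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of stochastic spiking neurons with bounded firing rates and a bounded memory window eventually forgets its initial state. We determine how much it can still remember on the way. Let $\Theta$ be the window length, and let $\Lambda$ be $\Theta$ times the sum of the peak firing rates. We optimize over all firing functions that obey these two bounds, including functions that vanish or depend on exact spike times. For fixed $0<E<1$ and $\Lambda\to\infty$, the largest mutual information between the network states at times $0$ and $\Theta e^{E\Lambda}$ is $(F(E)+o(1))\Lambda$, where $F$ is an explicit function that falls from $1/e$ to $0$. We also solve the problem under a constraint on the mean activity. For sparse activity the curve begins with a segment that is exactly linear in the logarithm of time, and afterwards coincides with the unconstrained curve. The upper bound holds for every prescribed input. At each horizon it is approached by a network without input, so a background rhythm gives no advantage to leading order.

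## Author Summary

A circuit whose neurons respond only to recent spikes can keep a memory only by rewriting it continually in its own activity. Since spikes are random, the rewriting sometimes fails. We derive the best possible tradeoff between the size and the lifetime of such a memory, in the limit where many spikes fit into the memory window. The limit applies to every model with bounded rates and bounded memory, however detailed its dendrites and synapses. The networks that reach it are mathematical constructions. They alternate between sparse firing, which carries the content, and short bursts, which show how that content is to be read.

## Introduction

Habenschuss, Jonke and Maass [1] showed that two properties force a stochastic spiking network to forget its initial state. Each neuron $k$ has a peak rate $\hat\rho_k$, and rates depend only on the spikes of the last $\Theta$ time units. No linearity is needed, in contrast to earlier work [2,3]. Put $\hat\rho=\sum_k\hat\rho_k$ and $\Lambda=\hat\rho\Theta$. Any window is empty with probability at least $e^{-\Lambda}$, and an empty window erases the past. This gives their Contraction Lemma, which guarantees forgetting after a time of order $\Theta e^{\Lambda}$.

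They also observe that the initial state may hold useful information, so that slow convergence can be an advantage. This suggests a quantitative question. *How many bits about its initial state can such a network hold at time $t$?* The Contraction Lemma gives essentially no information when $t\ll\Theta e^\Lambda$.

We answer this question, to leading order as $\Lambda\to\infty$, at all times $t=\Theta e^{E\Lambda}$ with $0<E<1$, for the full model class of [1]. The answer also shows how the optimum depends on two features studied there: sparse activity and periodic input.

The closest known results concern a single transmission over a Poisson channel [4–7]. There the sender has a perfect copy of the message, and the receiver knows when the transmission starts. An autonomous network has neither. Its only copy of the message is its own recent spike train, and this copy must be readable at every position of a sliding window. We show that, without a constraint on activity, the sphere-packing tradeoff for a single transmission can nevertheless be sustained for an exponentially long time, and cannot be exceeded. Under sparse activity a straight segment replaces part of this tradeoff.

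The Results section states the theorems. Methods contains the proofs and a comparison with earlier work.

## Results

### Network states and retained information

We use noise model I of [1]. The *Markov state* $Y_t$ lists the spikes of all $K$ neurons in $(t-\Theta,t]$, with times measured relative to the window. Neuron $k$ fires with conditional intensity

$$\rho_k(t)=f_k(x(t),Y_{t-})\in[0,\hat\rho_k],$$

where $Y_{t-}$ omits a possible spike at time $t$. The firing functions $f_k$ are arbitrary measurable functions. The input $x(t)$ is any prescribed measurable function of time, the same for all initial states.

The initial state $Y_0$ may have any distribution. We measure retention by the mutual information $I(Y_0;Y_t)$, in nats. The *activity up to time $t$ is at most $\sigma$* if the expected number of spikes in $(0,t]$ is at most $\sigma\hat\rho t$. The value $\sigma=1$ imposes no constraint.

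Define

$$h(q)=q\log\frac1q,\qquad c_\sigma=\max_{0\le q\le\sigma}h(q),\qquad \nu(r)=(1+r)^{-1-1/r},$$

and the *forgetting curve*

$$F_\sigma(E)=\sup_{r>0}\Big[\min\{\nu(r),c_\sigma\}-\frac Er\Big]. \tag{1}$$

### An upper limit on retained information

**Theorem 1 (Upper limit).** *Fix $0<E<1$, $0<\sigma\le1$ and $\varepsilon>0$, and let $t=\Theta e^{E\Lambda}$. If $\Lambda\ge\Lambda_0(E,\sigma,\varepsilon)$, then every network, input and initial distribution with activity at most $\sigma$ up to time $t$ satisfies*

$$I(Y_0;Y_t)\le(F_\sigma(E)+\varepsilon)\Lambda .$$

The proof replaces complete silence by a partial slowdown of firing. A slowdown is much more likely than silence, and lets only a limited amount of information pass. By time $t$, slowdowns up to a certain severity have occurred with high probability.

### Networks that reach the limit

**Theorem 2 (Attainability).** *Fix $0<E<1$, $0<\sigma\le1$ and $0<R<F_\sigma(E)$, and let $t=\Theta e^{E\Lambda}$. For all sufficiently large $\Lambda$, any $K\ge1$ and any division of $\hat\rho$ into peak rates, there are a network without input, a readout function on Markov states, and at least $e^{R\Lambda}$ messages with the following property. For each message there is an initial distribution under which the activity up to time $t$ is at most $\sigma$, and the readout of $Y_\tau$ equals the message for all $\tau\in[0,t]$, except with probability exponentially small in $\Lambda$.*

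For a uniformly chosen message, Fano's inequality gives $I(Y_0;Y_t)\ge(R-o(1))\Lambda$. The two theorems therefore yield

$$\lim_{\Lambda\to\infty}\ \frac1\Lambda\,\sup I\big(Y_0;Y_{\Theta e^{E\Lambda}}\big)=F_\sigma(E), \tag{2}$$

where the supremum runs over networks, inputs and initial distributions with activity at most $\sigma$ up to that time. For $\sigma=1$ the curve has the parametrization $F_1(E_r)=R_r$, where

$$E_r=\nu(r)\big(r-\log(1+r)\big),\qquad R_r=\nu(r)\frac{\log(1+r)}r,\qquad r>0. \tag{3}$$

It is positive for every $E<1$. For example, with $\Theta$ and a common peak rate fixed, an amount of information proportional to the number of neurons can survive at every exponent below that of the Contraction Lemma.

### Impact of sparse activity

If $\sigma\ge1/e$, then $F_\sigma=F_1$. Otherwise let $r_\sigma$ solve $\nu(r_\sigma)=\sigma\log(1/\sigma)$. Then

$$F_\sigma(E)=\begin{cases}\sigma\log(1/\sigma)-E/r_\sigma,&E\le E_{r_\sigma},\\ F_1(E),&E\ge E_{r_\sigma}.\end{cases} \tag{4}$$

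In the first regime the optimal information decreases linearly in $\log t$, with slope $-1/r_\sigma$. In the second regime sparse activity costs nothing. As $\sigma\to0$, the retained fraction $F_\sigma(E)/c_\sigma$ tends to $1-E$.

**Table 1.** Optimal retained information, in units of $\Lambda$ nats.

| $E$ | $\to0$ | 0.077 | 0.254 | 0.490 | 0.764 | $\to1$ |
|---|---|---|---|---|---|---|
| $\sigma=1$ | 0.368 | 0.173 | 0.073 | 0.023 | 0.0033 | 0 |
| $\sigma=0.01$ | 0.046 | 0.042 | 0.031 | 0.018 | 0.0033 | 0 |

### Impact of periodic input

A rhythm could serve as a noise-free clock that tells the network which part of a memory to rewrite. Theorem 1 allows every such clock, while Theorem 2 uses none. Hence periodic input does not change the limit (2).

## Discussion

### Scope of the results

Theorem 1 applies to every subclass of these networks, and in particular to a network started in its stationary distribution. In that case it bounds the dependence between two samples taken a time $t$ apart.

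Theorem 2 shows that no better bound follows from the assumptions of [1]. We do not claim that cortical circuits approach it. The construction uses exact spike times, rates that can be exactly zero, and specially prepared initial distributions, and it depends on the horizon $E$. We have not determined the optimum for rates bounded away from zero, or whether one network can be optimal at several horizons.

### Conclusion

The empty window in the Contraction Lemma is the extreme member of a family of information bottlenecks. For optimal networks, this family accounts for the whole loss of information to leading order.

## Methods

### Network states and likelihoods

We choose the time unit so that $\hat\rho=1$ and $\Theta=\Lambda$, and omit neurons with peak rate zero. We use $0\log0=0$ and write $d(s)=1-s+s\log s$.

Consider an interval of length $\ell$. As reference measure on trains with $N$ spikes, take Lebesgue measure on the ordered times $t_i$ and the weight $\prod_i\hat\rho_{k_i}$ on the neuron labels. Its total mass is $\ell^N/N!$. Given the past, the law $P$ of the network's spikes has density

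$$e^{-U}\prod_{i=1}^N\frac{\rho_{k_i}(t_i)}{\hat\rho_{k_i}}\le e^{-U},\qquad U=\int\sum_k\rho_k(\tau)\,d\tau\le\ell .$$

For $s\in[0,1]$, let $P^s$ be the law obtained by multiplying all firing functions by $s$. Here $U$ always denotes the integral of the *unmultiplied* functions along the realized train. Let $Q_\ell$ be the probability measure with density $N!\,\ell^{-N}/((N+1)(N+2))$. Put

$$X=N\log s+(1-s)U,\qquad Z=N\log\frac{s\ell}N+N-sU+2\log\frac{N+2}{\ell+2}.$$

**Proposition 1.** *Let $\ell\ge1$, take expectations under $P^s$, and set $q=\mathbb E U/\ell$. Then, $P^s$-almost surely,*

$$\log\frac{dP^s}{dP}=X,\qquad \log\frac{dP^s}{dQ_\ell}\le Z+2\log(\ell+2).$$

*Moreover $\mathbb EX=\ell q\,d(s)$, $\mathbb EZ\le\ell s\,h(q)$, and $\mathbb E(X^2+Z^2)=O(\ell^2)$ with an absolute constant.*

**Proof:** The likelihood ratios follow from the densities and $N!\ge(N/e)^N$. We have $\mathbb EN=sq\ell$. This gives $\mathbb EX$, and Jensen's inequality gives the bound on $\mathbb EZ$. For the second moments, note that $N$ is stochastically dominated by a Poisson variable of mean $s\ell$. Hence $\mathbb E(N\log s)^2\le(s\ell+s^2\ell^2)\log^2s=O(\ell^2)$. The other terms are controlled by $U\le\ell$ and $|N\log(\ell/N)|\le\ell+N^2/\ell$. ∎

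For $s=1$ we obtain a bound on relative entropy:

$$D(P\|Q_\ell)\le\ell\,h(\mathbb EN/\ell)+2\log(\ell+2). \tag{5}$$

### Properties of the forgetting curve

The function $\nu$ decreases from $1/e$ to $0$, and $(r\nu(r))'=R_r$. Since $R_r$ is a product of positive decreasing functions, $r\nu(r)$ is strictly concave. Its tangent at $r$ has intercept $E_r$, so

$$r'\nu(r')\le E_r+r'R_r\qquad\text{for all }r,r'>0. \tag{6}$$

The intercept $E_r$ increases from $0$ to $1$.

The derivative of $\nu(r)-E/r$ is $(E-E_r)/r^2$, while $c_\sigma-E/r$ is increasing. Set $r_\sigma=0$ if $\sigma\ge1/e$. The supremum in (1) is then attained at the larger of $r_\sigma$ and the solution of $E_r=E$. This proves (3), (4) and the continuity of $F_\sigma$.

It also shows that for each $E\in(0,1)$ there are $r>0$ and $u\in[0,1)$ with

$$E=(1-u)E_r,\qquad F_\sigma(E)=u\,c_\sigma+(1-u)R_r. \tag{7}$$

On the curved part take $u=0$. On the straight part take $r=r_\sigma$ and use $\nu(r)-R_r=E_r/r$.

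### Stochastic network dynamics has bottlenecks

**Lemma 1 (Bottleneck Lemma).** *There is an absolute constant $A$ with the following property. Let $r>0$, $L\ge2$ and $\Delta=AL^{2/3}\log L$. There is a probability measure $Q$, depending only on $L$ and the peak rates, such that the law $P_y$ of the spikes in any interval of length $L$, given the state $y$ at its start, can be written as*

$$P_y=\eta V_y+(1-\eta)V_y',\qquad \eta=e^{-E_rL-\Delta},\qquad V_y\le e^{R_rL+\Delta}\,Q .$$

*Here $V$ and $V'$ are probability kernels.*

**Proof:** Let $\alpha,\beta\ge0$, not both zero, and $s=\alpha/(\alpha+\beta)$. We first claim that

$$\alpha\,q\,d(s)+\beta\,s\,h(q)\le\alpha E_r+\beta R_r\qquad\text{for all }q\in[0,1]. \tag{8}$$

If $\alpha\beta=0$, the left side vanishes. Otherwise put $r'=\beta/\alpha$. The left side is concave in $q$, and has its maximum $\alpha r'\nu(r')$ at $q=(1+r')^{-1/r'}$. So (8) follows from (6).

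Divide the interval into $J=\lfloor L^{2/3}\rfloor$ blocks of length $\ell=L/J$, and let $Q=Q_\ell^{\otimes J}$. Define an auxiliary law $\tilde V_y$ by multiplying the firing functions in block $j$ by a factor $s_j$, chosen as follows. With $X_j,Z_j$ as in Proposition 1, put

$$\xi_j=(X_j-\ell E_r,\ Z_j-\ell R_r),\qquad S_j=\xi_1+\dots+\xi_j,\qquad S_0=0.$$

Let $(\alpha,\beta)=S_{j-1}^+$ be the coordinatewise positive part. Choose $s_j=\alpha/(\alpha+\beta)$, or $s_j=1$ if $\alpha=\beta=0$.

By Proposition 1 and (8), $\langle S_{j-1}^+,\xi_j\rangle$ has nonpositive conditional mean under $\tilde V_y$. Since $|S_j^+|\le|S_{j-1}^++\xi_j|$, we get

$$\mathbb E|S_J^+|^2\le\sum_j\mathbb E|\xi_j|^2\le A_1J\ell^2$$

for an absolute constant $A_1$. The event $\Gamma=\{|S_J^+|^2\le2A_1J\ell^2\}$ thus has $\tilde V_y$-probability at least $1/2$. On $\Gamma$,

$$\log\frac{d\tilde V_y}{dP_y}\le E_rL+O(L^{2/3}),\qquad \log\frac{d\tilde V_y}{dQ}\le R_rL+O(L^{2/3})+2J\log(\ell+2).$$

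Set $V_y=\tilde V_y(\cdot\mid\Gamma)$. For large enough $A$, both $\eta V_y\le P_y$ and $V_y\le e^{R_rL+\Delta}Q$ hold. Finally set $V'_y=(P_y-\eta V_y)/(1-\eta)$. All steps are measurable in $y$. ∎

### Proof of Theorem 1

We use the standard bound $I(W;W')\le\mathbb E\,D(P_{W'|W}\|Q)$, valid for any probability measure $Q$. Choose $E'\in(0,E)$ with $F_\sigma(E')<F_\sigma(E)+\varepsilon/2$, and take $r,u$ from (7) for $E'$.

**Choice of windows.** Let $n=\lfloor t/\Lambda\rfloor-2$. For an offset $\theta\in[0,\Lambda)$, consider $n$ consecutive windows of length $\Lambda$ starting at $\theta$. They end before $t-\Lambda$. Split each into a *head* of length $u\Lambda$ and a *tail* of length $L=(1-u)\Lambda$. If $u=0$, all terms for the heads below are omitted.

A given time lies in a head for at most a fraction $u$ of the offsets. We can therefore fix $\theta$ so that the heads contain at most $u\sigma t$ spikes in expectation. Let $a_ju\Lambda$ be the expected number of spikes in head $j$, given the state at its start. Then $n^{-1}\sum_j\mathbb Ea_j\le\sigma+o(1)$, and concavity of $h$ gives

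$$\frac1n\sum_j\mathbb E\,h(a_j)\le c_\sigma+o(1). \tag{9}$$

**Passing through a bottleneck.** Apply Lemma 1 to every tail. Generate the process with independent coins $B_1,\dots,B_n$ of success probability $\eta$, independent of $Y_0$. Tail $j$ is drawn from $V$ if $B_j=1$, and from $V'$ otherwise. This leaves the law of the process unchanged. We have $n\eta=e^{(E-E')\Lambda-o(\Lambda)}\to\infty$.

Condition on the vector $B$ of coins, and suppose $B_j=1$. By (5), Lemma 1 and the chain rule, the law of window $j$ given its starting state has relative entropy at most

$$D_j=u\Lambda\,h(a_j)+(1-u)\Lambda R_r+2\log(\Lambda+2)+\Delta$$

with respect to $Q_{u\Lambda}\otimes Q$. The content of this window is the Markov state at its end. Given $B$, the states at time $0$, at the two ends of the window, and at time $t$ form a Markov chain. By data processing, the information between $Y_0$ and $Y_t$ for this value of $B$ is at most $\mathbb E[D_j\mid B]$.

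For every value of $B$, it is also at most $\Lambda/e+2\log(\Lambda+2)$, by (5) applied to $(t-\Lambda,t]$.

With probability $1-o(1)$ there are at least $(1-o(1))n\eta$ successes. On this event we average the first bound over the successes, and elsewhere we use the second bound. Since $D_j\ge0$ and $B_j$ is independent of $a_j$,

$$I(Y_0;Y_t)\le I(Y_0;Y_t\mid B)\le\frac{1+o(1)}{n\eta}\sum_j\mathbb E[B_jD_j]+o(\Lambda)=\frac{1+o(1)}n\sum_j\mathbb ED_j+o(\Lambda).$$

By (9) and (7), the right side is at most $(F_\sigma(E')+o(1))\Lambda$. All error terms are uniform over networks, inputs and initial distributions. ∎

### Proof of Theorem 2

We first construct a *sender*, which knows the message and its own entire past. We then show that its behavior can be computed from the Markov state alone.

At each time the sender is either *on*, with all neurons at their peak rates, or *off*, with all rates zero. While it is on, the merged spike train is Poisson with rate $1$. Neuron labels are ignored.

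**Parameters.** By (1), choose $r>0$, numbers $\gamma',\gamma$ and a positive integer $\kappa$ with

$$E+rR\,\frac{\kappa+2}\kappa<\gamma'<\gamma<r\min\{\nu(r),c_\sigma\}. \tag{10}$$

Write $\nu=\nu(r)$ and $p=(1+r)\nu<1$. Then $p^{1+r}=\nu$ and $p-\nu=r\nu>\gamma$.

Let $q_0=\min\{\sigma,\nu\}$. Since $\nu<1/e$, we have $h(q_0)\ge\min\{\nu,c_\sigma\}$. We can thus fix $a\in(0,q_0)$, and then a small $\delta>0$, such that

$$ra\log(1/q_0)>\gamma,\qquad 1-e^{-q_0\delta}>a\delta,\qquad e^{-p\delta}+\nu\delta<e^{-\gamma\delta}. \tag{11}$$

These parameters stay fixed as $\Lambda\to\infty$. Put

$$m=\lceil\Lambda^{1/3}\rceil,\quad w=m\delta,\quad T=\Lambda^{2/3},\quad n_0=\lceil\nu w\rceil,\quad M=\lceil e^{R\Lambda/\kappa}\rceil .$$

A message consists of $\kappa$ *words* in $\{1,\dots,M\}$. The sender transmits them in cyclic order, one per *cycle*. A cycle consists of a silent pause of length $T$, a data phase and a control phase.

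**Slots.** A data phase consists of *frames*, each with $m$ slots of length $\delta$. It maintains an ordered list of candidate words, initially $\{1,\dots,M\}$. Each slot has a parameter $q\in[0,p]$, determined by the earlier spikes of the phase.

Identify the slot with a circle of length $1$. If the list has $z$ entries, assign to its $i$th entry the arc $[i/z,\,i/z+q)$. The sender is on during the arc of the true word, until the first spike of the slot. A spike therefore occurs with probability $1-e^{-q\delta}$.

If it does, candidates whose arcs miss the spike are deleted, and we record a *gain* of $\log(1/q)$. The true word survives, and at most $qz+1$ candidates remain. After total gain $G$, the list has at most

$$Me^{-G}+1/(1-p) \tag{12}$$

entries. An observer who knows the start of the phase can compute all parameters, gains and lists without knowing the word.

The next lemma is the main step. It shows that the exponent $\gamma$ can be reached while the number of spikes is capped far below that of a sender which is always on.

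**Lemma 2 (Capped frames).** *For large $\Lambda$, the slot parameters of a frame can be chosen so that it never contains more than $n_0$ spikes and its gain $G$ satisfies $\mathbb Ee^{-rG}\le e^{-\gamma w}$.*

**Proof:** Let $b=1-e^{-\nu\delta}$. Let $\mu$ be the law of $m$ independent Bernoulli($b$) variables, and let $\bar\mu$ be $\mu$ conditioned on their sum being at most $n_0$. Since $b<\nu\delta$, the law of large numbers gives $\bar\mu\le2\mu$ for large $m$.

Given the spike indicators $\omega_1,\dots,\omega_{i-1}$ of the earlier slots, let

$$b_i=\bar\mu(\omega_i=1\mid\omega_1,\dots,\omega_{i-1}),\qquad q_i=-\frac{1+r}\delta\log(1-b_i).$$

The conditioning event is decreasing, so $b_i\le b$. Convexity of $-\log(1-x)$ gives $q_i\le p\,b_i/b\le p$. After $n_0$ spikes we have $b_i=q_i=0$, which enforces the cap.

In the sum over $\omega$ that defines $\mathbb Ee^{-rG}$, a slot with a spike contributes the factor

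$$(1-e^{-q_i\delta})q_i^r\le\delta q_i^{1+r}\le\nu\delta\,(b_i/b)^{1+r}.$$

An empty slot contributes

$$e^{-q_i\delta}=e^{-p\delta}\big((1-b_i)/(1-b)\big)^{1+r}.$$

Along $\omega$, the ratios in parentheses multiply to $\bar\mu(\omega)/\mu(\omega)\le2$. Hence $\mathbb Ee^{-rG}\le2^{1+r}(e^{-p\delta}+\nu\delta)^m$, and (11) completes the proof. ∎

**The data phase.** A *sparse frame* uses $q=q_0$ until it has produced $\lceil aw\rceil\le n_0$ spikes, and $q=0$ afterwards. It *fails* if it does not reach this number. By (11), failure has probability $e^{-\Omega(m)}$, and a successful sparse frame has gain at least $\gamma w/r$.

The data phase uses sparse frames until the first failure, and capped frames thereafter. It stops at the first end of a frame at which the total gain is at least $\log M$. By (12), the list then has at most $L_0=\lfloor1+1/(1-p)\rfloor$ entries.

**Proposition 2.** *Given the past, a data phase lasts longer than $x$ with probability at most $M^re^{-\gamma(x-2w)}$.*

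**Proof:** Imagine the frames continued forever. Let $G_j$ be the gain of the first $j$ frames, and let $\phi_j\in\{0,1\}$ indicate a failure among them. By Lemma 2 and the gain of successful sparse frames, $\exp(\gamma w(j-\phi_j)-rG_j)$ is a supermartingale starting at $1$. Markov's inequality gives $\mathbb P(G_j<\log M)\le M^re^{-\gamma w(j-1)}$. Take $j=\lfloor x/w\rfloor$. ∎

**The control phase.** It remains to convey the position of the word in the message and its rank in the final list. Encode this pair as $v\in\{1,\dots,H\}$, where $H=\kappa L_0$.

Let $n_*=(\lceil T/w\rceil+1)n_0=(\nu+o(1))T$. Call a spike at time $\tau$ *loud* if $(\tau-T,\tau]$ contains more than $n_*$ spikes. Because of the pause and the cap on all frames, no spike in a data phase is loud.

A *burst* is a maximal run of loud spikes in which consecutive ones are at most $T$ apart. Its *size* is its number of loud spikes. Every burst lies within one control phase.

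During a control phase the sender is continuously on. Number the bursts of the phase $j=0,1,2,\dots$, and let $j_*=\lceil\Lambda/T\rceil$. Burst $j$ has the target size

$$\min\{j,j_*\}H+v. \tag{13}$$

The phase ends as soon as a burst reaches its target. We call that burst *final*, and the earlier ones *aborted*.

**Proposition 3.** *For large $\Lambda$, given the past, a control phase lasts longer than $x$ with probability at most $e^{-\gamma(x-T)}$.*

**Proof:** All targets are at most $z_*=(j_*+1)H=o(T)$. If an interval of length $T$ contains $n_*+z_*$ spikes, its last $z_*$ spikes are loud and belong to one burst. So the phase can continue beyond such an interval only if the interval has fewer spikes. By the Chernoff bound for a Poisson variable of mean $T$, this has probability at most $e^{-(d(\nu)-o(1))T}$. Now

$$\nu\log\nu=(1+r)\nu\log p=p\log p\ge p-1,$$

so $d(\nu)\ge p-\nu>\gamma$. Apply this to $\lfloor x/T\rfloor$ consecutive intervals. ∎

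**Reading a window.** The encoding (13) makes it possible to recognize aborted bursts without knowing the message.

**Lemma 3 (Readout).** *There is a measurable procedure with the following property. If at least $\kappa+2$ cycles end in $(\tau-\Lambda+T,\tau)$, it recovers from the spikes in $(\tau-\Lambda,\tau)$ both the message and whether the sender is on at $\tau$. It uses only spike times relative to the window.*

**Proof:** Loudness can be determined for all spikes after $\tau-\Lambda+T$. Group these loud spikes into *visible bursts*. There are at most $j_*$ of them, and only the first and last can be truncated. Let each visible burst of size $z$ mark the $\lceil z/H\rceil-1$ visible bursts immediately before it, as far as they exist. Delete all marked bursts and the first visible burst.

Burst number $j$ of a control phase, even if truncated, marks at most $j$ predecessors. These are aborted bursts of the same phase, so no final burst is marked. Conversely, a fully visible final burst marks all visible aborted bursts of its phase.

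The remaining bursts are therefore complete final bursts of consecutive cycles, possibly followed by bursts of an unfinished control phase. At most one final burst was deleted, so the first $\kappa+1$ remaining bursts are final.

They delimit $\kappa$ complete cycles. In each, the data phase starts $T$ after the last spike of the preceding final burst, so its list can be reconstructed. The size of the cycle's own final burst gives $v$ by (13). This identifies the word and its position, and $\kappa$ consecutive cycles give the whole message.

Knowing the message and the start and word position of one cycle, we can replay the sender's rules along the observed spikes up to time $\tau$. ∎

**From the sender to a network.** Set $f_k(y)=\hat\rho_k$ if this procedure returns "on" for the window $y$. Set $f_k(y)=0$ if it returns "off" or cannot be carried out. This network is time-homogeneous, has no input, and does not depend on the message. The readout is the decoded message.

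For a given message, start the sender at time $-\Lambda$, and let $Y_0$ be its window at time $0$. Let $\mathcal G$ be the event that any $\kappa+2$ consecutive cycles, the first of which starts before $t$, last less than $\Lambda-T$ in total.

Integrating the tails in Propositions 2 and 3 shows that the duration $\zeta$ of a cycle satisfies

$$\mathbb E[e^{\gamma'\zeta}\mid\text{past}]\le M^re^{o(\Lambda)}.$$

At most $(t+\Lambda)/T+1=e^{E\Lambda+o(\Lambda)}$ cycles start before $t$. Markov's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\le\exp\Big(\Big[E+rR\,\frac{\kappa+2}\kappa-\gamma'\Big]\Lambda+o(\Lambda)\Big), \tag{14}$$

which is exponentially small by (10).

On $\mathcal G$, Lemma 3 applies at every $\tau\in[0,t]$. Drive the sender and the network after time $0$ with the same Poisson processes, each keeping a point exactly when it is on. By induction over these points, their spike trains agree up to time $t$ on $\mathcal G$. The readout is then correct throughout $[0,t]$.

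**Activity.** The sender's sparse frames contribute at most $\lceil aw\rceil(t/w+2)=(a+o(1))t$ spikes to $(0,t]$.

The expected number of failed frames starting before $t$ is $O(t/w)e^{-\Omega(m)}=o(t/\Lambda)$. After a failure, the capped frames have expected total length $O(\Lambda)$, by the supermartingale argument of Proposition 2. They therefore take expected time $o(t)$.

A cycle without a failure gains $O(w)$ per frame, so it lasts $\Omega(\Lambda)$. The expected number of cycles starting before $t$ is thus $O(t/\Lambda)$. By Proposition 3, their control phases take expected time $O(tT/\Lambda)=o(t)$.

Since the total rate is at most $1$, the sender emits at most $(a+o(1))t$ spikes in expectation. On $\mathcal G^c$, the network's count is bounded by that of the driving Poisson processes. By the Cauchy–Schwarz inequality and (14), this adds $o(t)$. As $a<\sigma$, the activity is at most $\sigma$ for large $\Lambda$. ∎

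### Relation to previous theoretical work

The model and the argument through an empty window come from [1], which builds on [2,3]. These works establish convergence, but not the amount of information retained before convergence. Burak and Fiete [8] bounded the diffusion of a stored variable along a continuous attractor of noisy neurons.

The constant $c_\sigma$ is the capacity of the Poisson channel without dark current [4,5]. The function $F_1$ is the inverse of its sphere-packing exponent [6], and Lapidoth [7] determined its error exponent for one block with feedback. Thus the formula (3) is classical. The new statements are the law (2) and its form (4) under sparse activity.

Repeating a block code does not give Theorem 2. A sliding window is sure to contain a complete block only if blocks have length at most $\Theta/2$. Even with a clock, decoding from one such block yields only $\tfrac12F_1(2E)$, which vanishes at $E=1/2$.

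The proof of Theorem 1 uses three earlier ideas. Splitting a weak component off each channel in a cascade is due to Niesen, Fragouli and Tuninetti [9]; see also [10]. Adaptive tilting in sub-blocks appears in Augustin's approach to the sphere-packing bound with feedback, completed by Nakiboğlu [11]. Our rule for choosing the tilts is Blackwell's approachability strategy [12].

In Theorem 2, the reduction of a candidate list by feedback goes back to Shannon [13]. Variable-length list decoding followed by a short control message follows Sahai [14], and cancellation signals appear in [15]. Sahai's optimal construction for general channels needs positive zero-error capacity or an error-free side channel. Neither exists here, because any interval can be silent. The capped frames of Lemma 2 and the burst code (13) take their place, and also remove the need for a clock.

Two recent papers study related questions in other models. Tanabe [16] finds the storage capacity of noisy binary registers with bounded repair rates, and obtains exponentially long retention below it. Baumann, Stein and Linnhoff-Popien [17] bound the memory time of noisy quantum reservoirs between two different exponentials. For the spiking networks of [1], equation (2) gives matching bounds at every lifetime exponent $0<E<1$.
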